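# Fully Dynamic $(1+\varepsilon)$-Approximate Normalised Cut on Heavy-Tailed Kernel Graphs, for Every Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data structure that maintains near-optimal normalised cuts of the complete similarity graph of a point set in $\mathbb R^d$ under point insertions and deletions. It applies to every positive non-increasing radial kernel $\kappa$ such that $r^p\kappa(r)$ is non-decreasing for some $p<2$. Fix $\varepsilon$ and $p$. For an oblivious sequence of $n$ updates with interpoint distances in $[1,\Lambda]$, the expected amortised update time is $O(d\log n)+\mathrm{polylog}(n\Lambda)$, where the exponent depends on $\varepsilon$ and $p$. With high probability, the data structure holds a $(1+\varepsilon)$-approximate $k$-partition for every $k$ at once, and it reports the cluster of a point in $O(\log(n\Lambda))$ time. Neither time bound depends on $k$, and no cluster structure is assumed. The exponent 2 cannot be raised for the bounded kernels $1/(1+r^p)$, even in $\mathbb R^3$, unless Uniform Sparsest Cut has a constant-factor approximation.

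## 1. Introduction

A standard way to cluster Euclidean data is to join every two points by an edge, weight it with a kernel function, and look for a $k$-partition of small *normalised cut* (Shi & Malik, 2000). Spectral clustering solves a relaxation of this problem. When the data changes, we would like to keep a good partition without recomputing it, and to choose $k$ only when a label is requested.

Jourdan, Macgregor & Schwartzman (2026) approach this goal with coresets. Building on Jourdan et al. (2025), they maintain a graph in $O(\log n)$ time per edge update. At query time they sample a kernel $k$-means coreset and cluster it with a static algorithm.

Two obstacles separate this from a near-optimal normalised cut. First, a coreset preserves the kernel $k$-means cost of the graph kernel $D^{-1}AD^{-1}+\sigma D^{-1}$. On a loopless graph with $n$ vertices, that cost is
$$k\cdot \mathrm{NC}(\Pi)+\sigma(n-k)-k .$$
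Since $\mathrm{NC}(\Pi)\le1$, a relative error of $\varepsilon$ in this cost says nothing about $\mathrm{NC}(\Pi)$ once $\sigma n$ is much larger than $k/\varepsilon$. Second, the approach needs a static approximation algorithm, and no constant ratio is known for general graphs. We therefore ask for which similarity graphs the normalised cut itself can be maintained within $1+\varepsilon$, with fast updates and with $k$ chosen at query time.

**Dynamic Kernel Clustering** A set $X\subset\mathbb R^d$, initially empty, undergoes at most $n$ insertions and deletions. The sequence is *oblivious*: it does not depend on our random choices. Points present at the same time are at distance between $1$ and $\Lambda$, and the edge $\{x,y\}$ has weight $\kappa(\|x-y\|)$. One update thus changes an edge at every vertex. A query gives $k$ and a stored point, and asks for a label in $\{1,\dots,k\}$. Between two updates, the answers for each $k$ must describe a single partition.

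### 1.1. Our Results

Call a positive kernel $\kappa$ *$p$-heavy-tailed* if it is non-increasing and $r^p\kappa(r)$ is non-decreasing. Examples are $r^{-p}$, $1/(1+r^p)$ and $(1+r^2)^{-p/2}$. The last is the inverse multiquadric kernel when $p=1$.

**Theorem 1** (Main result (informal version of Theorem 3)). *Fix $\varepsilon>0$ and a $p$-heavy-tailed kernel with $p<2$. Under oblivious point updates, one can maintain with high probability a $(1+\varepsilon)$-approximate normalised cut for every $k$ simultaneously. The expected amortised update time is $O(d\log n)+\mathrm{polylog}(n\Lambda)$, and a query takes $O(\log(n\Lambda))$ time.*

Inserting $n$ points with polynomial $\Lambda$ gives a static approximation scheme for all $k$ in expected time $\tilde O(nd)$, although the graph has $\binom n2$ edges. The exponent of the polylogarithm depends on $\varepsilon$ and $p$ and is large, so the result is a theoretical one. Table 1 compares it with earlier work.

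| Algorithm | Input and updates | Update time | Guarantee |
|---|---|---|---|
| **Ours** | kernels with $p<2$; point insertions and deletions | $O(d\log n)+\mathrm{polylog}(n\Lambda)$, expected amortised | $1+\varepsilon$ for normalised cut, all $k$ |
| Jourdan et al. (2026) | any graph; edge updates | $O(\log n)$ | shifted cost, relative to a static solver |
| Laenen & Sun (2024) | well-clustered graphs; insertions | $O(1)$ amortised | conductance bound under a gap assumption |
| Laenen et al. (2025) | kernel graphs; point insertions | $n^{o(1)}$ times a kernel-dependent cost | sparse cluster-preserving graph |
| Goranci et al. (2026) | any graph; edge updates | $n^{c}$ amortised, any fixed $c>0$ | polylogarithmic ratio for sparsest cut value |

*Table 1. Dynamic clustering data structures. The input models differ, so the running times are not directly comparable.*

Some restriction on the kernel is needed. Our second result covers the Gaussian kernel, and $1/(1+r^p)$ for every $p>2$.

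**Theorem 2.** *Let $\kappa$ be positive, bounded and non-increasing, with $\kappa(r)=O(r^{-p})$ for some $p>2$. Suppose that normalised cut with $k=2$ has a polynomial-time constant-factor approximation on point sets in $\mathbb R^3$ of polynomial aspect ratio. Then so does Uniform Sparsest Cut on general graphs.*

A recent preprint proves that approximating Uniform Sparsest Cut within any constant is NP-hard (OpenAI, 2026). We leave open the boundary case $p=2$, which contains the Cauchy kernel.

**Our Approach** We split the data recursively by random spheres and hyperplanes, and reject a split if too many points lie near it. Consider $N$ points at scale $1$. A given point lies within distance $r$ of the split with probability $O(r)$. Even then, it has only about $rN$ neighbours within distance $r$ on the other side. Its cut edges of length about $r$ therefore have expected weight about $Nr^{2-p}$, which is summable over small dyadic $r$ when $p<2$. So short edges can be charged pessimistically. The long edges have bounded weights and admit a constant-rank sketch.

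Two further steps remove the dependence on $k$. We break the optimal clusters into pieces so that only constantly many pieces extend beyond any tree node. We then regroup the pieces so that all but constantly many clusters are single pieces. A dynamic program with tables of expected polylogarithmic size finds such a solution. It maximises the number of clusters for each rounded objective value, so one table serves every $k$.

**Paper Structure** Section 2 fixes notation. Section 3 builds the tree and Section 4 sketches its cuts. Section 5 gives the clustering algorithm and Section 6 bounds its update time. Appendix A proves Theorem 2, and Appendix B states and proves the formal main result.

### 1.2. Related Work

For general graphs, Arora, Rao & Vazirani (2009) approximate sparsest cut within $O(\sqrt{\log n})$. Expander hierarchies maintain an $n^{o(1)}$-approximation to conductance in $n^{o(1)}$ update time (Goranci et al., 2021). For kernel graphs, Quanrud (2021) constructs sparsifiers quickly, and Deng et al. (2022) and Laenen et al. (2025) maintain sparse graphs dynamically. These graphs must still be clustered. We know of no earlier data structure that maintains a $(1+\varepsilon)$-approximate normalised cut of heavy-tailed kernel graphs in sublinear update time.

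Several of our tools are classical. Mixing hyperplane and distance splits comes from random projection trees (Dasgupta & Freund, 2008). Dynamic programming over a random decomposition follows Arora (1998). Our rejection rule is analysed by the covering argument behind the Hardy–Littlewood maximal inequality. The sketch combines the greedy decomposition of Frieze & Kannan (1999) with entry sampling (Achlioptas & McSherry, 2007). Rounding table entries goes back to Ibarra & Kim (1975), and Henzinger et al. (2023) maintain approximate dynamic programs under updates.

## 2. Preliminaries

For distinct $x,y\in X$, let $w(x,y)=\kappa(\|x-y\|)$. Functions applied to sets denote sums. Let $\deg(x)=w(x,X\setminus\{x\})$, $\mathrm{vol}(S)=\deg(S)$, $\mathrm{cut}(S)=w(S,X\setminus S)$ and $\Phi(S)=\mathrm{cut}(S)/\mathrm{vol}(S)$.

**Definition 1** (Normalised cut). *For a partition $\Pi$ of $X$ into non-empty sets $S_1,\dots,S_k$, let $\mathrm{NC}(\Pi)=\frac1k\sum_i\Phi(S_i)$. Its minimum is $\mathrm{OPT}_k$.*

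We use a real RAM that evaluates $\kappa$ and samples uniform and Gaussian variables in unit time. The bounds $n$ and $\Lambda$ are known. A $p$-heavy-tailed kernel satisfies
$$\kappa(s)\le\kappa(r)\le(s/r)^p\kappa(s)\qquad(r\le s).\tag{1}$$
We may assume that $1\le p<2$, that $\Lambda$ is a power of two, and that $\kappa(r)=r^{-p}$ for $r\le1$.

**Scales** Put $R_{-1}=\Lambda$ and $\tau_i=\kappa(R_{i-1})$. Let $R_i$ be the largest power of two with $\kappa(R_i)\ge2\tau_i$. By (1),
$$R_i\le R_{i-1}/2,\qquad 2\tau_i\le\kappa(R_i)=\tau_{i+1}\le8\tau_i .$$

**Parameters** Let $L=d+\log(n\Lambda)$. In Sections 2–6, $O(\cdot)$ hides dependence on $p$ only, while $O_\varepsilon(\cdot)$ and $\mathrm{poly}(L)$ may also depend on $\varepsilon$. Let $\eta$ be a sufficiently small multiple of $\varepsilon$. Fix a power of two $\delta$, integers $h,\ell$ and a number $\zeta$ such that
$$\delta^{1-p/2}\le\eta,\qquad 0.998^h\le\eta\delta^2,\qquad (1+2^{1-\ell}/\delta)^2\le1+\eta,\qquad\zeta=\eta\delta^2/32 .$$
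These are constants. We also use $\lambda=100\sqrt d$, a sufficiently small power of two $\delta'=1/\mathrm{poly}(L)\le\delta$, and then a sufficiently large $K=\mathrm{poly}(L)\ge10^4$.

## 3. Thin Split Trees

We maintain a binary tree and identify each node with its current set of points. A node with at most one point is a leaf. Every node has a *level*, and the root has level $0$. A node counts as its own ancestor and descendant, while *above* and *below* are strict.

**Phases And Splits** An internal node $Q$ of level $i$ works in phases. Write $R=R_i$ and $\tau=\tau_Q=\tau_i$. A phase starts with a snapshot $Y$ of $Q$, of size $N=N_Q$, and absorbs $\lfloor N/K\rfloor$ updates. The next update rebuilds the subtree of $Q$. Thus $N/2\le|Q|\le2N$. A leaf is rebuilt by every update that reaches it. Let $Y^+$ be the multiset of points inserted so far in the phase.

A *candidate split* draws $z\in Y$ and $t\in[R/4,R/2]$ uniformly. With equal probability it is a *ball*, with $g(x)=\|x-z\|$, or a *hyperplane*, with $g(x)=\langle\xi,x-z\rangle$ for a standard Gaussian vector $\xi$. Its inner side is $\{g\le t\}$ and its outer side is $\{g>t\}$. The *margin* of $x$ is $a_Q(x)=|g(x)-t|/R$.

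**Definition 2** (Valid split). *A candidate is valid if:*

1. *its inner side contains at least $N/400$ points of $Y$;*
2. *for a hyperplane, so does its outer side, and $\|\xi\|\le\lambda$;*
3. *for every $r\in\{1,\frac12,\frac14,\dots\}$, each of $Y$ and $Y^+$ has at most $200rN$ points of margin at most $r$.*

Each phase has a fresh sequence of independent candidates and uses the first one that is currently valid. Condition 3 is monitored with $O(\log n)$ counters. When an insertion invalidates the split, we move to the next valid candidate and rebuild both children. The inner child of a ball has level $i+1$, and every other child has level $i$. By Condition 3,
$$|\{y\in Q:a_Q(y)\le r\}|\le800rN\qquad\text{for all }r>0.\tag{2}$$

Give each position in the tree its own random stream. The streams above $Q$ determine its phases and the updates that reach it. In Lemmas 1 and 2 we condition on those streams.

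**Lemma 1.** *At a fixed time, the split of $Q$ is distributed as a candidate conditioned on an event of probability at least $1/2000$. In particular, $\Pr[a_Q(x)\le r]=O(r)$ for every fixed $x\in\mathbb R^d$. A phase that absorbs $j$ updates replaces its split $O(j/N)$ times in expectation.*

*Proof.* Draw $y,z\in Y$ independently and uniformly. Suppose first that $\Pr[\|y-z\|\le R/4]\ge\frac12$. Then with probability at least $\frac13$, the ball of radius $R/4$ about $z$ holds at least $N/4$ points, so a ball satisfies Condition 1.

Otherwise a hyperplane has $\Pr[g(y)>R/2]\ge\frac12\Pr[\mathcal N(0,1)>2]\ge\frac1{100}$. So with probability at least $\frac1{200}$, at least $N/200$ points have $g>R/2$. Given $\xi$, the point $z$ is uniform, so fewer than $N/400$ points have $g\le0$ with probability at most $\frac1{400}$. Also $\Pr[\|\xi\|>\lambda]\le10^{-4}$. In both cases, a candidate satisfies Conditions 1 and 2 for all $t$ with probability at least $\frac1{1000}$.

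Now fix $g$ and $Y'\in\{Y,Y^+\}$. Each $t$ violating Condition 3 for $Y'$ is the centre of an interval of length $2rR$ that contains more than $200rN$ values $g(y)$. By the Vitali covering lemma, these $t$ are covered by the fivefold dilations of disjoint such intervals. Their measure is at most $R|Y'|/(20N)$, so their probability is at most $|Y'|/(5N)$. A candidate is therefore valid with probability at least $\frac1{1000}\cdot\frac35\ge\frac1{2000}$. Invalid candidates stay invalid, which proves the first claim.

A candidate that is valid at the start becomes invalid within $j$ updates with conditional probability at most $400j/N\le1/25$. The number of replacements is at most the number of such failures before the first survivor. $\square$

**Heads** A child with the same level as $Q$ has at most $0.998|Q|$ points. A node of level $i$ has diameter at most $R_{i-1}$, so its edges weigh at least $\tau_i$, and it is a leaf if $R_{i-1}<1$. Hence the depth is always $O(\log(n\Lambda))$.

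The *head* of an internal node $Q$ is its highest ancestor of the same level. The letter $U$ always denotes a head. Call $Q$ *shallow* if it is fewer than $h$ steps from its head, and *deep* otherwise. For $x\in U$, let $\mathcal Q_U(x)$ be the set of internal nodes with head $U$ that contain $x$. Summing geometric series gives
$$\sum_{Q\in\mathcal Q_U(x)}N_Q\le1000|U|,\qquad\sum_{\text{deep }Q\in\mathcal Q_U(x)}N_Q\le1000\eta\delta^2|U|,\tag{3}$$
$$\sum_{U\ni x,y}\tau_U\le2w(x,y)\quad(x\ne y),\qquad\sum_{U\ni x}\tau_U|U|\le4\deg(x).\tag{4}$$

An edge *crosses* $Q$ if its endpoints lie in different children of $Q$. Every edge crosses exactly one node. Let $e_Q(x)$ be the weight of the edges at $x$ that cross $Q$ and are shorter than $\delta R$.

**Lemma 2** (Short edges). *For $x\in Q$ we have $\mathbb E\,e_Q(x)=O(\eta\tau N)$. The edges at $x$ that cross $Q$ and are shorter than $\delta'R$ always have total weight at most*
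$$\theta_Q(x)\triangleq\eta\tau N\,a_Q(x)^{-p/2}.$$

*Proof.* For a power of two $r\le\delta$, consider the crossing edges $\{x,y\}$ of length in $[rR/2,rR)$. Each weighs at most $32\tau r^{-p}$. Let $u\ge1$. If $|g(x)-g(y)|\le urR$, then both margins are at most $ur$. By (2), the number of such edges is at most
$$800urN\cdot\mathbf 1[a_Q(x)\le ur].\tag{5}$$
By Lemma 1 and the Gaussian tail bound, each $y$ at such a distance has $|g(x)-g(y)|>urR$ with probability $O(e^{-u^2/2})$. Taking $u=2\sqrt{\ln(1/r)}$ shows that the expected number of crossing edges of this length is $O(Nr^2\ln(1/r))$. The first claim follows from $\sum_{r\le\delta}r^{2-p}\ln(1/r)=O(\delta^{1-p/2})$.

For the second claim take $u=\lambda$, so that (5) counts every edge. Bound its indicator by $(\lambda r/a_Q(x))^{p/2}$. Summing over $r\le\delta'$ gives $O(\lambda^2\delta'^{\,1-p/2})\,\tau Na_Q(x)^{-p/2}$. This is at most $\theta_Q(x)$ by the choice of $\delta'$. $\square$

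We will charge all errors to
$$\mathrm{err}_U(x)\triangleq\eta\tau_U|U|+\sum_{Q\in\mathcal Q_U(x)}\big(e_Q(x)+\theta_Q(x)\big).$$
As $p/2<1$, Lemma 1 gives $\mathbb E\,a_Q(x)^{-p/2}=O(1)$. Revealing the splits from the top and using (3), we obtain
$$\mathbb E\big[\mathrm{err}_U(x)\mid\text{streams above }U\big]=O(\eta\tau_U|U|).\tag{6}$$

## 4. Sketching the Cuts

### 4.1. The Sketch Of A Node

For an internal node $Q$, let $\psi_1(r)=\kappa(\max\{r,\delta R\})$ if $Q$ is shallow, and $\psi_1=0$ if $Q$ is deep. Let $\psi_2(r)=\kappa(\max\{r,\delta'R\})-\psi_1(r)$. Define a matrix on $Q$ by $W_Q(x,y)=\psi_1(\|x-y\|)$ for crossing pairs, and zero otherwise. Its entries are at most $M=8\tau/\delta^2$. The *residual* of a crossing edge is $w(x,y)-W_Q(x,y)\ge0$.

Whenever $Q$ receives a split we build a sketch from $Y$, using randomness independent of all splits. Sample $z_1,\dots,z_s$ uniformly from $Y$, where $s=\mathrm{poly}(L)$. Define
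$$\alpha_Q(x)=2\eta\tau N+\frac Ns\sum_{j:\ z_j\text{ is on the other side from }x}\psi_1(\|x-z_j\|).$$
Define $\beta_Q(x)$ in the same way using $\psi_2$.

**Lemma 3.** *In expected time $N\,\mathrm{poly}(L)$ we can also compute $O_\varepsilon(1)$ numbers $\sigma_j>0$ and unit vectors $u_j,v_j\in\mathbb R^Y$. Extend the vectors by zero to new points. For any constant $c$, the following hold at a fixed time except with probability $e^{-cL}$.*

1. *For all $x\in Q$, the values $\alpha_Q(x)$ and $\beta_Q(x)$ exceed the sums of $\psi_1$ and $\psi_2$, respectively, over the crossing edges at $x$ by amounts in $[\eta\tau N,3\eta\tau N]$.*
2. *On the current points, $\|W_Q-\sum_j\sigma_ju_jv_j^\top\|\le\eta\tau N/2$. Moreover, $\sigma_j=O_\varepsilon(\tau N)$.*

*Proof.* Both $\psi_1$ and $\psi_2$ lie in $[0,8\tau/\delta'^2]$. Hoeffding's inequality bounds the sampling error by $\eta\tau N/2$. For large $K$, the updates of the phase change each sum by at most $\eta\tau N/2$. This proves the first claim.

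Let $W$ be the matrix on the snapshot, and let $\omega=\eta\tau N/32$. Form $\widehat W$ by keeping each entry independently with probability $\min\{1,s/N\}$ and rescaling. The centred summands have norm at most $b=MN/s$, and their variance parameter is at most $v=M^2N^2/s$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr[\|\widehat W-W\|>\omega]\le2N\exp\big(-\omega^2/(2v+2b\omega/3)\big),$$
which is small enough for large $s$.

Start with $\widetilde W=0$. With the required probability, $O(L)$ power iterations find unit vectors $u,v$ with $\sigma=u^\top(\widehat W-\widetilde W)v\ge\frac12\|\widehat W-\widetilde W\|$. If $\sigma<3\omega$, we stop, and then $\|W-\widetilde W\|\le7\omega$. Otherwise we add $\sigma uv^\top$ to $\widetilde W$ and repeat. This lowers $\|W-\widetilde W\|_F^2$ by at least $2\sigma(\sigma-\omega)-\sigma^2\ge\sigma^2/3$. Hence $\sum_j\sigma_j^2\le3M^2N^2$, and there are $O_\varepsilon(1)$ rounds. We stop after that many in any case.

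Deletions pass to a submatrix. The rows and columns of new points have Frobenius norm at most $2MN/\sqrt K\le\eta\tau N/4$. $\square$

We say that the sketches are *accurate* when Lemma 3 holds at every node, and we assume this in the rest of Sections 4 and 5. Define
$$B_U(x)=\sum_{Q\in\mathcal Q_U(x)}\big(\beta_Q(x)+\theta_Q(x)\big),\qquad\mu(x)=\sum_{Q\ni x}\big(\alpha_Q(x)+\beta_Q(x)\big).$$
By Lemma 2, $\beta_Q(x)+\theta_Q(x)$ is at least the total residual of the edges at $x$ crossing $Q$. Also $\beta_Q(x)\le3\eta\tau N+e_Q(x)$, with an additional $2NM$ if $Q$ is deep. So (3) and (4) give
$$B_U(x)=O(\mathrm{err}_U(x)),\qquad \deg(x)-\sum_{Q\ni x}\theta_Q(x)\le\mu(x)\le(1+O(\eta))\deg(x).\tag{7}$$

**Features** The *features* of a shallow node $Q$ are the positive functions $\alpha_Q$, $u_j^\pm=\max\{\pm u_j,0\}+N^{-1/2}$ and $v_j^\pm=\max\{\pm v_j,0\}+N^{-1/2}$. Note that $u_j=u_j^+-u_j^-$, and likewise for $v_j$.

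Let $\phi$ be a feature of $Q$, let $P$ be a descendant of $Q$, and let $T\subseteq P$. If $P$ is a leaf or $\mathrm{level}(P)>\mathrm{level}(Q)+\ell$, define $s_\phi(P,T)$ to be $|T|$ times the mean of $\phi$ on $P$ (zero if $P$ is empty). Otherwise, define it as the sum of $s_\phi(P',T\cap P')$ over the children $P'$ of $P$. For $T\subseteq Q$, write $s_\phi=s_\phi(Q,T)$ and put
$$F_Q(T)=(1+\eta)\max\Big\{\tfrac12\eta\tau N|T|,\ \ s_{\alpha_Q}-\sum_j\sigma_j\big(s_{u_j^+}-s_{u_j^-}\big)\big(s_{v_j^+}-s_{v_j^-}\big)\Big\}.$$

**Lemma 4.** *Let $Q$ be shallow.*

1. *For $T\subseteq Q$, $\ W_Q(T,Q\setminus T)\le F_Q(T)\le(1+\eta)^2W_Q(T,Q\setminus T)+O(\eta\tau N|T|)$.*
2. *If $T\subseteq P$ and $P$ is below $Q$, the same bounds hold for $(1+\eta)s_{\alpha_Q}(P,T)$.*
3. *For sufficiently small $\rho$, changing $|T|$ and the $s_\phi$ by factors within $e^{\pm\rho}$ changes $F_Q$ by a factor within $e^{\pm O_\varepsilon(\rho)}$.*

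*Proof.* Call the nodes at which the recursion for $s_\phi$ stops *cells*. Then $s_\phi=\langle\phi,f\rangle$, where $f$ is $\mathbf 1_T$ averaged over each cell. A cell lies on one side of the split and has diameter at most $2^{-\ell}R$. By (1), $W_Q$ varies by a factor of at most $1+\eta$ on each product of two cells. Hence $W_Q(T,Q\setminus T)$ is within a factor $1+\eta$ of
$$\sum_{x,y}W_Q(x,y)f(x)(1-f(y))=\langle W_Q\mathbf 1,f\rangle-f^\top W_Qf .$$
Since $\|f\|_2^2\le\|f\|_1=|T|$, Lemma 3 proves the first claim. The second is proved in the same way, as $f^\top W_Qf=0$ when $f$ is supported on one side.

For the third claim, $s_{\alpha_Q}=O_\varepsilon(\tau N|T|)$, and every other feature sum is at most $3\sqrt{|T|}$ by Cauchy–Schwarz. So $F_Q$ changes by $O_\varepsilon(\rho\tau N|T|)$, while $F_Q\ge\frac12\eta\tau N|T|$. $\square$

### 4.2. Pricing A Set

Within each head, we pay for residuals by summing $B_U$ over one side of the cut. A bit records which side is chosen. To avoid storing a bit for every ancestor, we treat $B_U$ as constant wherever it is nearly so.

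A head $U$ above $P$ is *flat* at $P$ if $B_U(x)\le2B_U(y)$ for all $x,y\in P$. Any other head that is an ancestor of $P$ is *open* at $P$. Flatness passes to descendants. Let $\bar B_U(x)$ be the maximum of $B_U$ on the highest node containing $x$ at which $U$ is flat. Then $B_U\le\bar B_U\le2B_U$.

**Definition 3** (Marked sets and pieces). *A marked set at $P$ is a set $A\subseteq P$ with one bit for each head $U$ that is below $P$ or open at $P$. The bit selects $A_U=A\cap U$ or $A_U=(P\cap U)\setminus A$. Its cost is*
$$c_P(A)=\sum_{\substack{Q\text{ a shallow}\\\text{descendant of }P}}\min\{F_Q(A\cap Q),F_Q(Q\setminus A)\}+\sum_{U\text{ with a bit}}\bar B_U(A_U).$$
*A piece anchored at $P$ is a non-empty marked set at $P$ with $A_U=A$ for every open head above $P$. For a piece we also put $A_U=A$ when $U$ is flat at $P$, and we define*
$$\hat c(A)=c_P(A)+\sum_{U\text{ flat at }P}|A|\max_{P}B_U+(1+\eta)\sum_{\substack{Q\text{ shallow}\\\text{above }P}}s_{\alpha_Q}(P,A),\qquad\hat v(A)=\max\{\mu(A),\hat c(A)\}.$$

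For a non-empty family $\mathcal A$ of disjoint pieces, let $\widehat\Phi(\mathcal A)=\sum_{A\in\mathcal A}\hat c(A)\big/\sum_{A\in\mathcal A}\hat v(A)$.

**Lemma 5.** *Every piece satisfies*
$$\mathrm{cut}(A)\le\hat c(A)\le(1+\eta)^2\mathrm{cut}(A)+O\Big(\sum_U\mathrm{err}_U(A_U)\Big),$$
*where the sum is over the heads for which $A_U$ is defined. Every family satisfies $\Phi(\bigcup\mathcal A)\le(1+O(\eta))\widehat\Phi(\mathcal A)$.*

*Proof.* An edge leaving $A$ crosses an ancestor or a descendant $Q$ of the anchor. Lemma 4 accounts for its weight in $W_Q$. If $U$ is the head of $Q$, the edge has an endpoint in $A_U$, so its residual is paid for by $B_U(A_U)$. This proves the lower bound. For the upper bound, evaluate each minimum at $A_U\cap Q$, and apply Lemma 4, (3) and (7).

Let $C$, $V$ and $\widehat C$ be the sums of $\mathrm{cut}$, $\mathrm{vol}$ and $\hat c$ over $\mathcal A$. Then $C\le V$ and $C\le\widehat C$. By (7), $\hat v(A)\le(1+O(\eta))(\mathrm{vol}(A)+\hat c(A)-\mathrm{cut}(A))$. Hence
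$$(1+O(\eta))\widehat\Phi(\mathcal A)\ge\frac{\widehat C}{\widehat C+V-C}\ge\frac CV\ge\Phi\big(\textstyle\bigcup\mathcal A\big).\qquad\square$$

## 5. Clustering for Every $k$

Lemma 5 shows that low estimates certify a good clustering. We now show that some clustering with low estimates has a simple form, and then we find one.

### 5.1. Breaking Clusters Into Pieces

**Lemma 6.** *Fix a time and a partition $S_1,\dots,S_k$ of $X$, independently of our random choices. Each $S_i$ can be partitioned into a family $\mathcal A_i$ of pieces such that:*

1. *every node meets at most $1/\zeta$ pieces anchored above it;*
2. *a piece selects $A_U=\emptyset$ at every head below its anchor that it does not meet;*
3. *$\widehat\Phi(\mathcal A_i)\le(1+O(\eta))\Phi(S_i)+O(Z_i)/\mathrm{vol}(S_i)$, where $Z_i\ge0$ depends only on the splits and $\mathbb EZ_i=O(\eta)\,\mathrm{cut}(S_i)$.*

*Proof.* For a node $P$ and a cluster $S$, let
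$$D(P)=\sum_{U\text{ above }P}\tau_U|U|,\qquad D_S(P)=\sum_{U\text{ above }P}\tau_U|S\cap U|.$$
Call $S$ *live* at $P$ if $D_S(P)>\zeta D(P)$. At most $1/\zeta$ clusters are live at a node, and none is live at the root. For $x\in S$, let $P(x)$ be the lowest node containing $x$ at which $S$ is not live. The points of $S$ with the same $P(x)$ form one piece, anchored there.

If a piece of $S$ meets $P$ and is anchored above $P$, then $S$ is live at $P$. Its anchor is the lowest ancestor of $P$ at which $S$ is not live, so the piece is unique. This proves the first property.

Suppose that a head $U$ is a descendant of the anchor of $A$ and meets $A$. Select $A_U=A\cap U$ if $|S\cap U|\le|U|/2$, and $A_U=U\setminus A$ otherwise. Set the remaining free bits as in the second property.

**The Error Terms.** Fix $S=S_i$ and put $c_x=w(x,X\setminus S)$. Let $S_U$ be $S\cap U$ if $|S\cap U|\le|U|/2$, and $U\setminus S$ otherwise. Define $Z_i=Z'+Z''$, where
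$$Z'=\sum_U\mathrm{err}_U(S_U),\qquad Z''=\sum_{x\in S}\ \sum_{U\text{ above }P(x)}\mathrm{err}_U(x).$$
By (4), $\sum_U\tau_U|U||S_U|\le2\sum_U\tau_U|S\cap U||U\setminus S|\le4\,\mathrm{cut}(S)$. So (6) gives $\mathbb EZ'=O(\eta)\,\mathrm{cut}(S)$.

The node $P(x)$ depends on later splits, so $Z''$ needs one more step. Since $S$ is not live at $P(x)$, (4) gives
$$D(P(x))\le\frac1{1-\zeta}\sum_{U\ni x}\tau_U|U\setminus S|\le4c_x.\tag{8}$$
Call a head $U\ni x$ *early* if the sum of $\tau_{U'}|U'|$ over the heads $U'$ that are ancestors of $U$ is at most $4c_x$. By (8), every head above $P(x)$ is early. Whether $U$ is early is determined by the streams above it. The early heads satisfy $\sum\tau_U|U|\le4c_x$. Thus (6) gives $\mathbb EZ''=O(\eta)\sum_{x\in S}c_x=O(\eta)\,\mathrm{cut}(S)$.

**Cuts.** If $x,y\in S$ lie in different pieces, then $y\notin P(x)$ or $x\notin P(y)$. An edge from $x$ that leaves $P(x)$ crosses a node above $P(x)$, and it weighs at most that node's bound $M$ plus its residual. Hence
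$$w(x,S\setminus P(x))\le8\delta^{-2}D_S(P(x))+\sum_{U\text{ above }P(x)}B_U(x).$$
By (8) and the choice of $\zeta$, the first term is at most $\eta c_x$. Therefore
$$\sum_{A\in\mathcal A_i}\mathrm{cut}(A)\le(1+2\eta)\mathrm{cut}(S)+O(Z'').$$

Now fix $U$, and let $T_U$ be the set of $x\in S$ with $P(x)$ below $U$. The pieces anchored below $U$ have sets $A_U$ that partition $T_U$. At most one other piece of $S$ meets $U$, and it has $A_U\subseteq S_U\cup T_U$. Since $Z''=\sum_U\mathrm{err}_U(T_U)$, Lemma 5 gives
$$\sum_{A\in\mathcal A_i}\hat c(A)\le(1+O(\eta))\mathrm{cut}(S)+O(Z_i).\tag{9}$$

**Volumes.** By (7), $\mathrm{vol}(S)-\mu(S)\le\sum_Q\theta_Q(S\cap Q)$. The nodes whose head has $|S\cap U|\le|U|/2$ contribute at most $Z'$.

For the other nodes we use a deterministic bound. By (2), the $j$-th smallest margin in $Q$ is at least $j/(800N_Q)$, so $\theta_Q(Q)=O(\eta\tau_QN_Q^2)$. By (3), the nodes with head $U$ then contribute $O(\eta\tau_U|U|^2)=O(\eta\tau_U|U||S\cap U|)$. By (4), these terms sum to $O(\eta)\mathrm{vol}(S)$. Thus
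$$\mu(S)\ge(1-O(\eta))\mathrm{vol}(S)-Z_i.\tag{10}$$

If $Z_i\ge\mathrm{vol}(S)/4$, the third property holds because $\widehat\Phi\le1$. Otherwise it follows from (9), (10), $\hat v\ge\mu$ and $\Phi(S)\le1$. $\square$

### 5.2. Regrouping The Pieces

**Lemma 7.** *The pieces of $\mathcal A_1,\dots,\mathcal A_k$ can be regrouped into at least $k$ families, of which at most $q=\lfloor\eta^{-2}\rfloor+1$ contain more than one piece, so that the sum of $\widehat\Phi$ grows by a factor of at most $1+\eta$.*

*Proof.* Let $c_i$ and $v_i$ be the totals of $\hat c$ and $\hat v$ in $\mathcal A_i$, and let $V=\max_iv_i$. In each family choose a piece of least ratio $r_i=\hat c/\hat v$, so that $r_i\le c_i/v_i$. The other pieces form the *rest* of the family, with totals $c_i'$ and $v_i'$. Call the family *fat* if $v_i'>\eta V$.

Suppose that more than $\eta^{-2}$ families are fat. Make each chosen piece a family, and put all other pieces in one more family. Its total $\hat v$ exceeds $V/\eta$, so its ratio is at most $\eta\sum_ic_i/v_i$.

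Otherwise, keep the fat families and one family with $v_i=V$. Move the rest of every other family into that one. Each move raises its ratio by at most $c_i'/V$. Since $c_i'-r_iv_i'\ge0$,
$$r_i+\frac{c_i'}V\le r_i+\frac{c_i'-r_iv_i'}{v_i}+\frac{r_iv_i'}V=\frac{c_i}{v_i}+\frac{r_iv_i'}{V}\le(1+\eta)\frac{c_i}{v_i}.\qquad\square$$

### 5.3. The Tables

The *profile* of a marked set $A$ at $P$ consists of:

- its bits for the heads open at $P$;
- $c_P(A)$ and $\mu(A)$;
- $|T|$ and $s_\phi(P,T)$ for $T\in\{A,P\setminus A\}$, where $\phi$ ranges over the features of the shallow ancestors of level at least $\mathrm{level}(P)-\ell$.

There are at most $(\ell+1)h$ such ancestors, so a profile has $O_\varepsilon(1)$ numbers. The feature sums of the other ancestors are multiples of $|T|$.

An *entry* at $P$ partitions $P$ into pieces anchored at descendants of $P$ and at most $1/\zeta$ non-empty marked sets at $P$, which we call *unfinished*. Each piece is either *alone* or placed in one of $q$ *bins*. The *signature* of the entry lists the profiles of the unfinished sets, the totals of $\hat c$ and $\hat v$ in each bin, and the sum of $\hat c/\hat v$ over the lone pieces.

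The *key* of an entry is its signature with each positive number $b$ replaced by $\lfloor\gamma^{-1}\ln b\rfloor$. Bits are kept, and zeros get a separate symbol. Here $\gamma$ is a sufficiently small multiple of $1/L$, depending on $\varepsilon$ and $p$.

**Building A Table.** The table of a leaf contains all its entries. At an internal node $P$ we take one entry from the table of each child, and try every way of doing the following.

1. Match some unfinished sets of one child with unfinished sets of the other. Match the remaining ones with the empty set, and take unions.
2. Give each union bits for the heads open at $P$, agreeing with the bits that its parts already have. An empty part selects $\emptyset$ at all heads in its child's subtree.
3. Declare some unions to be pieces anchored at $P$, where their bits allow it, and choose a bin for each or leave it alone. At most $1/\zeta$ unions may stay unfinished.

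For each key we keep one entry with the largest number of lone pieces. We store its exact signature, that number, the choices made, and pointers to the two child entries.

The new signature can be computed from the old ones. Sizes, feature sums and $\mu$ add. The cost of a union is the sum of three kinds of terms:

- the costs of its two parts;
- the minimum of the two values of $F_P$, if $P$ is shallow;
- $|A_U\cap P'|\max_{P'}B_U$, for each head $U$ that is open at $P$ and flat at a child $P'$.

Every node also stores its size, its sum of each ancestral feature, the extremes of each ancestral $B_U$ on it, and its sum of $\bar B_U$ for each open head. These values are computed from the children. They supply the remaining coefficients and the profiles of empty parts.

A root entry without unfinished sets defines a partition of $X$. Its clusters are the lone pieces and the non-empty bins. Its *value* is the sum of their $\widehat\Phi$.

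**Lemma 8.** *Fix a time and $2\le k\le|X|$. With probability at least $\frac12$ over the splits, the following holds whenever the sketches are accurate. The root table contains a partition with at least $k$ clusters and value at most $(1+O(\eta))\,k\,\mathrm{OPT}_k$.*

*Proof.* Apply Lemma 6 to an optimal partition. By Markov's inequality, $\sum_iZ_i/\mathrm{vol}(S_i)=O(\eta)\,k\,\mathrm{OPT}_k$ with probability at least $\frac12$. Lemma 7 then gives a root entry with the required number of clusters and value. By Lemma 6, it restricts to an entry at every node, and these *reference entries* arise from one another by Steps 1–3.

Let $C=O_\varepsilon(1)$ be large. We claim that the table of a node of height $j$ has an entry with the same signature bits as the reference entry, with at least as many lone pieces, and with numbers that agree up to these factors:

- $e^{\pm(j+1)\gamma}$ for sizes, feature sums and $\mu$;
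- $e^{\pm C(j+1)\gamma}$ for costs and bin totals;
- $e^{\pm2C(j+1)\gamma}$ for the sum over lone pieces.

This is clear at a leaf. At an internal node, combine the entries promised for the children using the reference choices. Sums, non-negative multiples, minima and maxima preserve multiplicative errors, and Lemma 4(3) handles $F_P$. So the three bounds hold with $j$ in place of $j+1$. Passing to the stored entry with the same key loses a factor $e^{\pm\gamma}$ and no lone pieces.

The root has height $O(L)$, so its errors are $1+O(\eta)$ by the choice of $\gamma$. Non-empty bins stay non-empty, since keys distinguish zero from positive numbers. $\square$

**Answering Queries.** Given $k$, take the root partition of least value among those with at least $k$ clusters. Number its lone pieces in post-order, followed by its non-empty bins. Merge all clusters numbered $k$ or more. Merging does not increase the sum of conductances, because $\Phi(A\cup A')\le\max\{\Phi(A),\Phi(A')\}$ for disjoint sets.

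To label $x$, follow the stored entries along its path and find the node at which its set became a piece. The stored counts of lone pieces give the number of its cluster. This takes $O_\varepsilon(\log(n\Lambda))$ time.

## 6. Running Time

The values that an ancestor assigns to a point change only when that ancestor's subtree is rebuilt. Hence an update changes tables only on its own path and in a rebuilt subtree.

By (2), all positive numbers in a signature lie within $e^{\pm O_\varepsilon(L)}$. If $o(P)$ heads are open at $P$, its table can therefore be built in time $\mathrm{poly}(L)\,\Gamma^{o(P)}$, for some $\Gamma=O_\varepsilon(1)$. This holds whether or not the sketches are accurate. It remains to control $o(P)$.

**Lemma 9.** *The first $m$ updates take expected time $m\cdot\mathrm{poly}(L)$.*

*Proof.* Call $x\in\mathbb R^d$ *close* at $Q$ if $a_Q(x)\le1/L$. If the splits route $x$ to $P$, let $\mathrm{cl}(x,P)$ count the nodes above $P$ at which $x$ is close. Fix $x$ and a time, and reveal the path of $x$ from the top. By Lemma 1,
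$$\mathbb E\max_P\Gamma^{\mathrm{cl}(x,P)}\le(1+O(\Gamma/L))^{O(L)}=O_\varepsilon(1).\tag{11}$$

The function $a_Q$ is $(\lambda/R)$-Lipschitz. By (1), $\beta_Q$ is $(\mathrm{poly}(L)\tau N/R)$-Lipschitz on each side of the split. The region routed to a node of level $i\ge1$ has diameter at most $R_{i-1}$. So there is $g_0=O_\varepsilon(\log L)$ with the following property. If $P$ is at least $g_0$ levels below $Q$, then on the region routed to $P$, $a_Q$ varies by at most $1/(2L)$ and $\beta_Q$ varies by at most $\eta\tau N$.

If some point of this region is not close at $Q$, then $\beta_Q+\theta_Q$ varies on the region by a factor of at most 2. A head at least $g_0$ levels above $P$ is flat at $P$ when this holds for all of its nodes above $P$. Hence
$$o(P)\le g_0+\mathrm{cl}(x,P)\qquad\text{for every }x\text{ routed to }P.\tag{12}$$
By (11) and (12), recomputing the tables on the path of an update takes expected time $\mathrm{poly}(L)$.

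Next consider rebuilding the subtree of $Q$. Let $P$ be a descendant of $Q$ and let $y\in P$. A head above $Q$ that is open at $P$ is also open at $Q$. Applying the argument for (12) to the other heads gives
$$o(P)\le o(Q)+g_0+1+\#\{\text{nodes below }Q\text{ on the path of }y\text{ at which }y\text{ is close}\}.$$
The splits below $Q$ are fresh, so the bound (11) applies to the last term. Finding a valid split takes $O(1)$ trials in expectation. The rebuild therefore takes expected time $(|Q|+1)\,\mathrm{poly}(L)\,\Gamma^{\mathrm{cl}(x,Q)}$, for any $x$ routed to $Q$. This includes the initial construction of all nodes below $Q$.

Now condition on the streams above $Q$. A rebuild at the end of a phase follows more than $N/K$ updates to $Q$. By Lemma 1, a phase with $j$ updates causes $O(j/N)$ further rebuilds in expectation. So it suffices to charge $\mathrm{poly}(L)\,\Gamma^{\mathrm{cl}(x,Q)}$ to each update of a point $x$ that reaches $Q$. An update reaches $O(L)$ nodes, and (11) completes the proof. $\square$

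## A. Hardness Beyond Inverse-Square Decay

*Proof of Theorem 2.* Uniform Sparsest Cut asks to minimise $\psi(T)=c(T)/(|T|(\nu-|T|))$ in a graph on $\nu$ vertices, where $c(T)$ is the capacity leaving $T$. We may assume that the graph is connected and that $\nu$ is large.

Let $c_0$ be the largest value for which the edges of capacity at least $c_0$ connect the graph. Every cut has capacity at least $c_0$, and the optimum is at most $c_0$. Cap the capacities at $\nu^3c_0$ and round them up to positive multiples of $c_0/\nu^2$. Rounding changes cuts by a factor of at most 2, and no constant-factor solution cuts a capped edge. So we may assume a complete graph with integer capacities $c_{ij}\in[1,\nu^5]$.

**Construction.** Let $H$ be a sufficiently large power of $\nu$. Below, the degree of $\mathrm{poly}(\nu)$ does not depend on this power. Place vertex $i$ at $H\cdot(i,i^2,i^3)$, and put a *hub* of $H$ points within distance $\frac12$ of it. Subdivide each segment $ij$ into steps of length between $\frac12$ and $1$. Within distance $\frac12$ of each interior subdivision point, put a *clump* of $\lceil\sqrt{c_{ij}}\rceil$ points. These clumps form a *wire*. All points can be chosen distinct on a grid of polynomial size, and there are $H\,\mathrm{poly}(\nu)$ of them.

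Since $\sum_j\kappa(j)<\infty$, each point has weight $\mathrm{poly}(\nu)$ to the wires. So the wires have total volume $H\,\mathrm{poly}(\nu)$, and each hub has volume $\Theta(H^2)$.

**From Cuts To Clusterings.** Given $T$, give each half of a wire the label of the hub at its end. Since $\sum_jj\kappa(j)<\infty$, the cut edges inside a cut wire weigh $O(c_{ij})$ in total.

No four points of the moment curve are coplanar, so two segments meet only at a common endpoint. Disjoint segments with half-integer endpoints of size at most $\nu^3$ are at distance at least $1/\mathrm{poly}(\nu)$. Hence every other cut edge has length at least $H/\mathrm{poly}(\nu)$. These edges weigh $H^{2-p}\mathrm{poly}(\nu)\le1$ in total. The normalised cut is therefore $O(\nu\psi(T)/H^2)$.

**From Clusterings To Cuts.** A constant-factor solution has value at most $\mathrm{poly}(\nu)/H^2$, and so has cut weight at most $\mathrm{poly}(\nu)$. It splits no hub, as that would cost at least $(H-1)\kappa(1)$. Its cut weight is at least $\kappa(2)$, so both sides have volume at least $H^2/\mathrm{poly}(\nu)$ and contain a hub.

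Let $T$ be the set of hubs on one side. On each wire leaving $T$, with its hubs counted as end clumps, two consecutive clumps have different majority labels. They contribute at least $c_{ij}\kappa(2)/4$ to the cut. The value is therefore $\Omega(\nu\psi(T)/H^2)$, and $T$ is a constant-factor solution. $\square$

## B. Formal Statement Of The Main Result

**Theorem 3** (Main result (Formal)). *Fix $\varepsilon\in(0,1)$, $p<2$ and $c\ge1$, and let $\kappa$ be $p$-heavy-tailed. Let $X\subset\mathbb R^d$ start empty and undergo an oblivious sequence of at most $n$ insertions and deletions, with all interpoint distances in $[1,\Lambda]$ at all times. Given $n$ and $\Lambda$, there is a real RAM data structure with expected amortised update time*
$$O(d\log n)+(\log(n\Lambda))^{O(1)}$$
*for which the following holds with probability at least $1-n^{-c}$. After every update, and for every $2\le k\le|X|$, it represents a $k$-partition $\Pi_k$ with $\mathrm{NC}(\Pi_k)\le(1+\varepsilon)\mathrm{OPT}_k$. Given $k$ and a pointer to a stored point, it returns that point's label in $\Pi_k$ in worst-case time $O(\log(n\Lambda))$. The hidden constants depend only on $\varepsilon$, $p$ and $c$.*

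*Proof.* Apply a Johnson–Lindenstrauss map to $O(\eta^{-2}\log n)$ dimensions. Scale it so that, except with probability $n^{-c}/3$, every distance between inserted points is multiplied by a factor in $[1,1+\eta]$. By (1), all conductances change by a factor of $1+O(\eta)$. If the map fails and a node of diameter less than 1 receives two points, we stop. Replacing $\Lambda$ by $2\Lambda$, we may now take $L=O(\log(n\Lambda))$.

Run $O(\log n)$ independent copies of the data structure. Lemma 9 gives the update time. By a union bound, all sketches are accurate at all times, except with probability $n^{-c}/3$. There are at most $n^2$ pairs of a time and a value of $k$. Except with probability $n^{-c}/3$, the event of Lemma 8 holds in some copy for every such pair.

After each update, sort the root partitions of all copies by their number of clusters, and store suffix minima of their values. At most one head is open at a root, so this list has length $\mathrm{poly}(L)$. A binary search finds the partition of least value with at least $k$ clusters.

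By Lemma 8, its value is at most $(1+O(\eta))\,k\,\mathrm{OPT}_k$. By Lemma 5, the same bound holds for the sum of its true conductances. Merging it into $k$ clusters and labelling points as in Section 5.3 proves the theorem, once $\eta$ is a sufficiently small multiple of $\varepsilon$. $\square$
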